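\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\Om}{\Omega}
\newcommand{\WP}{W_{\rm P}}
\newcommand{\WS}{W_{\rm S}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of the Approximation Theorem for Parameter-Solution Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Cloninger, Li, and Tian on approximation by parameter-solution neural networks (PSNNs), which couple two ReLU networks through an inner product. The target is $C^\alpha$ in $n$ solution variables and piecewise $C^\beta$ in $m$ parameters. Our proof builds two networks that do not depend on the target, and projects orthogonally onto the products of their outputs. It uses no kernel decomposition, no eigenvalue estimate, no network for multiplication, and no earlier approximation theorem for neural networks. The bounds also improve: accuracy $\ep$ is reached at fixed depth with $O(\ep^{-n/\alpha})$ outputs, $O(\ep^{-n/\alpha})$ weights in the solution network, and $O(\ep^{-n/\alpha-m/\beta})$ weights in the parameter network, for every $\alpha>0$. The original statement leaves a bound on H\"older norms implicit and has two slips in its exponents. We show that a norm bound is necessary, and that our theorem yields the printed exponents in every case in which they are correct.
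\end{abstract}

\section{Introduction}
\label{sec:intro}

We give an elementary proof of the approximation theorem behind a method of Zhang, Cloninger, Li, and Tian \cite{ZCLT} for learning the steady states of a parameterized system
\begin{equation}
\label{eq:ode}
\frac{dU}{dt}=\mathcal G(U,\Theta),\qquad U\in D\subset\R^n,\quad \Theta\in\Om\subset\R^m .
\end{equation}
The method records the steady states as the peaks of a target function $\Phi(U,\Theta)$. This function is smooth in $U$, but it jumps in $\Theta$ where the number of steady states changes. It is learned by a \emph{parameter-solution neural network} (PSNN), which applies a sigmoid to the inner product of a network in $\Theta$ and a network in $U$. The main theorem of that paper \cite[Theorem 3.1]{ZCLT} bounds the sizes of the two networks, and their common output dimension, in terms of the $L^2$ error.

The proof in \cite{ZCLT} rests on three substantial results. Mercer's theorem separates the variables, an eigenvalue estimate from \cite{ST} truncates the resulting series, and the theory of Petersen and Voigtlaender \cite{PV} replaces each factor by a network. Spectral expansions have also been applied to other inner-product architectures \cite{AL,OKS,ZL}. More recently, Li, Zhang, Ying, and Zhou \cite{LZYZ} treated targets that are jointly H\"older continuous with exponent at most one. They separate the variables so that one factor of each product is easy to realize, and quote a network approximation theorem for the other factor. Their argument is the closest to ours that we know, but it covers neither higher smoothness nor jumps. The standard theorems for a single network have long proofs of their own, which combine local Taylor polynomials with networks for approximate multiplication \cite{Nagler,PV,Yarotsky}.

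The proof below needs none of these results. Besides Taylor's formula and basic facts about $L^2$, it uses only the classical extension of a H\"older function beyond its domain.

\medskip
\noindent\textbf{Overview of the proof.} There are three ingredients.

(1) \emph{Switches.} We allow a network to pass or block a value according to the sign of another value. Three ReLUs with a large weight imitate such a switch, and a single passage to the limit at the end removes all switches. Similar cutoffs appear in \cite[Lemma A.6]{PV} and \cite{KL}.

(2) \emph{One network for a whole H\"older class.} On a grid of mesh $1/K$, each nonconstant term of a rescaled Taylor polynomial carries a factor $1/K$. An approximation of the monomials therefore gives a $K$ times better approximation of every smooth function, including the monomials themselves. A fixed number of repetitions gives the required accuracy. The self-similarity of polynomials was used earlier to build deep networks by Despr\'es and Ancellin \cite{DA} and by Huybrechs \cite[Section 5.3]{Huybrechs}; our induction is a fixed-depth form of that idea. Jumps are handled, as in \cite{PV}, by approximating the graphs that bound the subdomains.

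(3) \emph{Projection.} We project onto the span of the outputs in each variable. As is classical for tensor-product spaces, the two errors simply add. The coefficient matrix of the projection becomes the last layer of either network.

\medskip
Section~\ref{sec:setting} fixes the assumptions and the architecture. Section~\ref{sec:theory} contains the theorem and its entire proof. Section~\ref{sec:comparison} compares the theorem with the statement printed in \cite{ZCLT}, which needs correction, and section~\ref{sec:conclusion} concludes. The appendix constructs two counterexamples that serve only to justify the corrections.

\section{Target Functions and Parameter-Solution Neural Networks}
\label{sec:setting}

\subsection{Setting and assumptions}

We write $(y,x)$ for $(U,\Theta)$. If $s=k+\tau$ with an integer $k\ge0$ and $\tau\in(0,1]$, then $C^s$ denotes the H\"older space $C^{k,\tau}$, which is written $C^{0,s}$ in \cite{ZCLT}. A \emph{box} is a bounded open hyperrectangle. The letter $c$ denotes absolute constants. The letter $C$ denotes constants that may depend on the fixed data, but not on the accuracy $\ep$ or on the function $f$ in the lemmas.

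Fix $n\ge1$, $m\ge2$, and $\alpha,\beta>0$. The geometric assumptions are those of \cite{ZCLT}.
\begin{itemize}
\item[(A1)] The set $D\subset\R^n$ is a box, and $\Om\subset\R^m$ is nonempty, bounded, and open.
\item[(A2)] We have $\overline\Om=\bigcup_{i=0}^M\overline{\Om_i}$, where the open sets $\Om_i\subset\Om$ are of class $C^{\beta'}$ for some $\beta'\ge2\beta(m-1)/m$.
\end{itemize}
Thus, near each of its boundary points, $\Om_i$ is the region below a $C^{\beta'}$ graph in suitable Cartesian coordinates. In particular, the $\Om_i$ cover $\Om$ up to a null set. By compactness of $\overline{\Om_i}$, each $\Om_i$ is a finite union of \emph{patches}
\begin{equation}
\label{eq:patch}
A=\{z=(z',z_m)\in R\times I:\ z_m<\varphi(z')\},\qquad \varphi\in C^{\beta'}(\overline R),
\end{equation}
where $R\times I\subset\R^{m-1}\times\R$ is a box in Cartesian coordinates $z$ that depend on the patch. Interior boxes are included by taking $\varphi$ constant.

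For a function $f$ on $\Om$ whose restriction to each $\Om_i$ belongs to $C^\beta(\overline{\Om_i})$, put
\[
\|f\|_\beta=\max_i\|f|_{\Om_i}\|_{C^\beta(\overline{\Om_i})}.
\]
Each restriction extends to a fixed box containing $\overline\Om$, with $C^\beta$ norm at most $C\|f\|_\beta$. This is McShane's extension \cite{McShane} if $\beta\le1$. If $\beta>1$ it is \cite[Lemma 6.37]{GT}, which applies because $\beta'\ge\beta$.

\subsection{The architecture}

Let $\rho(t)=\max\{t,0\}$. A \emph{ReLU network} with $L$ layers is a composition of $L$ affine maps, with $\rho$ applied to each coordinate between consecutive maps. Its \emph{weights} are the entries of the matrices and bias vectors. For a fixed $\eta>0$, let
\[
\sigma(t)=\frac{e^t}{e^t+1}+\eta\,\frac{e^t-1}{e^t+1}.
\]
This is an increasing Lipschitz diffeomorphism from $\R$ onto $(-\eta,1+\eta)$. A PSNN is a function
\[
\Phi_{\rm PSNN}(y,x)=\sigma\big(\Phi_{\rm SNN}(y)\cdot\Phi_{\rm PNN}(x)\big),
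\]
where the \emph{solution network} $\Phi_{\rm SNN}:\R^n\to\R^N$ and the \emph{parameter network} $\Phi_{\rm PNN}:\R^m\to\R^N$ are ReLU networks. We denote their numbers of nonzero weights by $\WS$ and $\WP$.

\subsection{Target functions}

The regularity of the target is expressed as follows.
\begin{itemize}
\item[(A3)] We have $\Phi=\sigma\circ F$ with $F$ measurable, and there are $\Lambda_1\in L^2(\Om)$ and $\Lambda_2\in L^2(D)$ such that, for almost all $x$ and $y$,
\[
\|F(\cdot,x)\|_{C^\alpha(\overline D)}\le\Lambda_1(x),\qquad \|F(y,\cdot)\|_\beta\le\Lambda_2(y).
\]
\end{itemize}
By the chain rule, (A3) holds whenever $\Phi$ takes its values in a compact subset of $(-\eta,1+\eta)$ and the norms $\|\Phi(\cdot,x)\|_{C^\alpha(\overline D)}$ and $\|\Phi(y,\cdot)\|_\beta$ are bounded.

\begin{remark}
\label{rem:A3}
The statement in \cite{ZCLT} says only that these norms are finite. Its proof starts from $\sigma^{-1}\circ\Phi\in H^{\lfloor\alpha\rfloor}(D)\otimes L^2(\Om)$, which presupposes both a restriction on the range and an integrable bound on the slices. Assumption (A3) makes such conditions explicit. The range must be restricted because every PSNN takes values in $(-\eta,1+\eta)$. If the norms are merely finite, then no polynomial size bound holds; see Proposition~\ref{prop:counter}(2).
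\end{remark}

\section{Approximation theory by orthogonal projection}
\label{sec:theory}

The result to be proved is the following.

\begin{theorem}
\label{thm:main}
Assume {\rm(A1)--(A3)}. For every $\ep\in(0,1/2)$ there is a PSNN with
\begin{equation}
\label{eq:error}
\|\Phi-\Phi_{\rm PSNN}\|_{L^2(D\times\Om)}<\ep
\end{equation}
whose solution and parameter networks have at most $c\lceil\alpha\rceil$ and $c\lceil\beta\rceil$ layers, respectively, and which satisfies
\begin{equation}
\label{eq:sizes}
N\le C\ep^{-n/\alpha},\qquad \WS\le C\ep^{-n/\alpha},\qquad \WP\le C\ep^{-n/\alpha-m/\beta}.
\end{equation}
The same holds with \eqref{eq:sizes} replaced by
\begin{equation}
\label{eq:sizes2}
N\le C\ep^{-m/\beta},\qquad \WP\le C\ep^{-m/\beta},\qquad \WS\le C\ep^{-n/\alpha-m/\beta}.
\end{equation}
Without {\rm(A3)}, every measurable $\Phi:D\times\Om\to[-\eta,1+\eta]$ still admits a PSNN satisfying \eqref{eq:error}.
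\end{theorem}

The hypothesis $\lfloor\alpha\rfloor>n$ of \cite{ZCLT} is not needed. The piecewise Gaussian mixtures considered in \cite[Lemma 3.3]{ZCLT} satisfy (A3) for every $\alpha$. For them, $N$ and $\WS$ can be taken to be $O(\ep^{-\theta})$, and $\WP$ to be $O(\ep^{-m/\beta-\theta})$, for any $\theta>0$.

The proof has two steps. We first construct, in each variable, a network whose outputs span a good approximation space. We then project $F$ onto the product of the two spaces. For the first step it is convenient to allow one discontinuous operation.

\begin{definition}
The \emph{switch} is the function $S(t,w)$ equal to $w$ if $t\ge0$ and to $0$ if $t<0$. A \emph{switching network} $g$ is a finite list of nodes that begins with the input coordinates. Every other node is an affine function of earlier nodes, or the switch of two earlier nodes. Some nodes are designated as outputs, and $\spn g$ is the linear span of the functions they compute. The \emph{size} of $g$ is the number of nodes plus the number of edges in its dependency graph. Its \emph{depth} is the largest number of nodes on a directed path.
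\end{definition}

All nodes compute locally bounded Borel functions. Indicators are easy to handle: $S(t,1)$ is the indicator of $\{t\ge0\}$, and for indicators $\chi,\chi_1,\dots,\chi_r$ the expressions
\begin{equation}
\label{eq:boolean}
1-\chi,\qquad S(\chi_1+\dots+\chi_r-r,\,1),\qquad S(\chi-1,\,w)
\end{equation}
give the complement, the intersection, and the product $\chi w$.

\begin{lemma}[Removing switches]
\label{lem:switch}
Let $g$ be a switching network of depth $L$ and size $W$. There are ReLU networks $g_\lambda$, $\lambda>0$, with at most $cL$ layers and $cLW$ nonzero weights, such that at each input $x$ we have $g_\lambda(x)=g(x)$ for all sufficiently large $\lambda$.
\end{lemma}

\begin{proof}
Replace every switch by
\[
S_\lambda(t,w)=\rho\big(w-\lambda\rho(-t)\big)-\rho\big(-w-\lambda\rho(-t)\big).
\]
This equals $w$ if $t\ge0$, and it equals $0$ if $t<0$ and $\lambda|t|\ge|w|$. At a fixed input, induction along the list shows that every node keeps its value once $\lambda$ is large. To arrange the result in layers, group the nodes by depth, spend two layers on each group, and carry earlier values forward by $w=\rho(w)-\rho(-w)$. Each layer has at most $cW$ nonzero weights.
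\end{proof}

In the next two lemmas the network does not depend on the function to be approximated.

\begin{lemma}[Smooth functions]
\label{lem:smooth}
Let $Q\subset\R^d$ be a box, $s>0$, and $\ep\in(0,1)$. There is a switching network $g$, of depth at most $c\lceil s\rceil$ and size at most $C\ep^{-d/s}$, such that every $f\in C^s(\overline Q)$ is within $C\ep\|f\|_{C^s}$ of $\spn g$, uniformly on $Q$.
\end{lemma}

\begin{proof}
After an affine change of variables we may work on $[0,1)^d$. Put $K=\lceil\ep^{-1/s}\rceil$ and cut this cube into $K^d$ half-open cubes $q=x_q+[0,1/K)^d$. The map
\[
T(x)=K\Big(x-\sum_q\chi_q(x)\,x_q\Big)
\]
rescales each $q$ onto $[0,1)^d$. By \eqref{eq:boolean}, the indicators $\chi_q$ and the map $T$ are computed with depth $c$ and total size $CK^d$.

For $\ell=0,1,\dots,\lceil s\rceil$ we construct a network $g^{(\ell)}$ whose span approximates every $f$ within $C(K^{-\ell}+K^{-s})\|f\|_{C^s}$. Start with $g^{(0)}=0$. Given $g^{(\ell)}$ with $\ell<s$, apply its approximation property to the monomials. This gives $p_\gamma\in\spn g^{(\ell)}$ with
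\[
|p_\gamma(x)-x^\gamma|\le CK^{-\ell}\qquad\text{for }x\in[0,1)^d\text{ and }0<|\gamma|<s .
\]
Put $p_0=1$, and let the outputs of $g^{(\ell+1)}$ be the functions $\chi_q\cdot(p_\gamma\circ T)$, for all $q$ and all $|\gamma|<s$. If $x\in q$, then $x-x_q=T(x)/K$, so Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\Big|f(x)-\sum_{|\gamma|<s}\frac{\partial^\gamma f(x_q)}{\gamma!\,K^{|\gamma|}}\,p_\gamma(T(x))\Big|
\le C\big(K^{-1}K^{-\ell}+K^{-s}\big)\|f\|_{C^s}.
\end{equation}
Indeed, the constant term is exact, and every other coefficient contains a factor $K^{-1}$. This completes the induction step.

The network $g^{(\ell+1)}$ consists of the $\chi_q$ and $T$, one copy of $g^{(\ell)}$, a bounded number of linear combinations of its outputs, and at most $CK^d$ products with indicators. Each step therefore adds at most $c$ to the depth and keeps the size $O(K^d)$. Take $g=g^{(\lceil s\rceil)}$.
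\end{proof}

\begin{lemma}[Piecewise smooth functions]
\label{lem:piecewise}
Assume {\rm(A1)} and {\rm(A2)}, and let $\ep\in(0,1)$. There is a switching network $h$, of depth at most $c\lceil\beta\rceil$ and size at most $C\ep^{-m/\beta}$, such that every $f$ with $\|f\|_\beta<\infty$ is within $C\ep\|f\|_\beta$ of $\spn h$ in $L^2(\Om)$.
\end{lemma}

\begin{proof}
List the patches \eqref{eq:patch} of all the $\Om_i$ as $A_1,\dots,A_r$. Apply Lemma~\ref{lem:smooth} to their boundary functions $\varphi$, with dimension $m-1$, smoothness $s=2\beta(m-1)/m\le\beta'$, and accuracy $\ep^2$. Each $\varphi$ is then within $C\ep^2$ of a network of depth $c\lceil\beta\rceil$ and size
\[
C\ep^{-2(m-1)/s}=C\ep^{-m/\beta}.
\]
Substituting these networks in \eqref{eq:patch} gives sets $A_j'$ for which $Z=\bigcup_j(A_j\mathbin{\triangle}A_j')$ has measure at most $C\ep^2$. Make them disjoint by putting $E_j=A_j'\setminus\bigcup_{k<j}A_k'$.

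Next take the network $g$ of Lemma~\ref{lem:smooth} for a box containing $\overline\Om$, with smoothness $\beta$ and accuracy $\ep$. Let the outputs of $h$ be the products of the $\chi_{E_j}$ with the outputs of $g$. By \eqref{eq:boolean}, $h$ has the stated depth and size.

Let $\|f\|_\beta\le1$. For each $j$, choose $i$ with $A_j\subset\Om_i$, extend $f|_{\Om_i}$ to the box, and approximate the extension by $f_j\in\spn g$. Then $|f-f_j|\le C\ep$ on $A_j$ and $|f_j|\le C$ on $\Om$. Almost every point of $\Om\setminus Z$ lies in exactly one $E_j$, and then it lies in $A_j$. Hence $\tilde f=\sum_j\chi_{E_j}f_j\in\spn h$ satisfies
\[
\|f-\tilde f\|_{L^2(\Om)}^2\le C\ep^2|\Om|+C|Z|\le C\ep^2 .\qedhere
\]
\end{proof}

It remains to project.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $g$ from Lemma~\ref{lem:smooth} with $Q=D$ and $s=\alpha$, and take $h$ from Lemma~\ref{lem:piecewise}. On $L^2(D\times\Om)$, let $\Pi_y$ be the orthogonal projection onto $\spn g$ in the variable $y$, and let $\Pi_x$ be the orthogonal projection onto $\spn h$ in the variable $x$. Applying the two lemmas to the slices of $F$, and using $\|\Pi_y\|\le1$, we get
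\[
\|F-\Pi_y\Pi_xF\|\le\|F-\Pi_yF\|+\|F-\Pi_xF\|\le C\ep\big(\|\Lambda_1\|_{L^2(\Om)}+\|\Lambda_2\|_{L^2(D)}\big).
\]
The function $\Pi_y\Pi_xF$ is a linear combination of products of outputs. It therefore equals $g(y)\cdot Bh(x)$ for a matrix $B$ with at most $C\ep^{-n/\alpha}$ rows and $C\ep^{-m/\beta}$ columns. In particular, $Bh$ is a switching network of size at most $C\ep^{-n/\alpha-m/\beta}$.

Let $\Phi_{\rm SNN}=g_\lambda$ and $\Phi_{\rm PNN}=(Bh)_\lambda$, as in Lemma~\ref{lem:switch}. These networks have the stated depths and satisfy \eqref{eq:sizes} for every $\lambda$. Since $\sigma$ is bounded and Lipschitz, dominated convergence gives
\[
\lim_{\lambda\to\infty}\|\Phi-\Phi_{\rm PSNN}\|=\|\sigma(F)-\sigma(\Pi_y\Pi_xF)\|\le C\ep .
\]
Replacing $\ep$ by a small constant multiple of itself and taking $\lambda$ large proves \eqref{eq:error}. Using the pair $B^{T}g$, $h$ instead of $g$, $Bh$ gives \eqref{eq:sizes2}.

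Finally, let $\Phi$ be measurable with values in $[-\eta,1+\eta]$. By truncation, $\Phi$ is a uniform limit of functions $\sigma\circ F$ with $F$ bounded. It is therefore an $L^2$ limit of such functions with $F\in C_c^\infty(D\times\Om)$, and these satisfy (A3).
\end{proof}

\section{Comparison with the Original Bounds}
\label{sec:comparison}

We now check that Theorem~\ref{thm:main} has the full strength of \cite[Theorem 3.1]{ZCLT}. Nothing in this section is used in the proof above.

\subsection{The exponents}

Assume $\lfloor\alpha\rfloor>n$, as in \cite{ZCLT}, and put
\[
a=\frac n\alpha,\qquad b=\frac m\beta,\qquad \nu=\frac{2n}{\lfloor\alpha\rfloor-n},\qquad E(t)=\nu+(1+\nu)t .
\]
The original theorem asserts that $N=O(\ep^{-\nu})$. Its two exponents for the numbers of weights are
\[
\frac{n(2\alpha+\lfloor\alpha\rfloor+n)}{\alpha(\lfloor\alpha\rfloor-n)}=E(a)
\qquad\text{and}\qquad
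\frac{n(2\beta+\lfloor\alpha\rfloor+n)}{\beta(\lfloor\alpha\rfloor-n)}=E(n/\beta).
\]
They come from approximating each of $N$ components to accuracy $\ep^{1+\nu}$ by means of \cite{PV}. For $C^s$ functions of $d$ variables, this count gives the exponent $E(d/s)$. The end of the proof in \cite{ZCLT} writes $n$ for the dimension $m$ of $\Om$, and the statement also interchanges the two networks. There are thus three versions to consider.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Exponent of $1/\ep$ in & $N$ & $\WS$ & $\WP$\\
\hline
(I) both slips corrected & $\nu$ & $E(a)$ & $E(b)$\\
(II) end of the original proof & $\nu$ & $E(a)$ & $E(n/\beta)$\\
(III) original statement & $\nu$ & $E(n/\beta)$ & $E(a)$\\
\hline
Theorem~\ref{thm:main}, \eqref{eq:sizes} & $a$ & $a$ & $a+b$\\
\hline
\end{tabular}
\end{center}
Since $\nu>a$, we have $E(a)>a$ and $E(b)>a+b$. Hence Theorem~\ref{thm:main} always implies (I), and it strictly improves all three exponents. It implies (II) in the same way when $m\le n$.

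\subsection{Necessity of the corrections}

We say that a pair $(t,r)$ is \emph{attained} for $\Phi$ if, for all small $\ep$, \eqref{eq:error} can be achieved with $\WP=O(\ep^{-t})$, $N=O(\ep^{-r})$, and a bounded number of layers in the parameter network. The solution network is not restricted. The following proposition is proved in the appendix.

\begin{proposition}
\label{prop:counter}
Assume {\rm(A1)} and {\rm(A2)}. There are measurable functions $\Phi_1,\Phi_2$ with values in $[\sigma(-1),\sigma(1)]$, each $C^\infty$ in $y\in\R^n$ for every $x$ and $C^\infty$ in $x\in\R^m$ for every $y$, such that:
\begin{itemize}
\item[\rm(1)] $\Phi_1$ satisfies {\rm(A3)} with constant $\Lambda_1,\Lambda_2$, and no pair with $t<a+b$ and $r<b$ is attained for $\Phi_1$;
\item[\rm(2)] no pair is attained for $\Phi_2$.
\end{itemize}
\end{proposition}

Part (2) shows that the norm bounds in (A3) cannot be omitted. Part (1), applied with a much smaller $\beta$, shows that the bound in the variable $y$ does not suffice on its own. Part (1) also settles the remaining cases of (II) and (III).

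\begin{corollary}
Fix $n,m,\alpha,\beta$ and one of the versions {\rm(I)--(III)}. Either its size bounds follow from Theorem~\ref{thm:main}, or they fail at every fixed depth for a target satisfying {\rm(A3)}.
\end{corollary}

\begin{proof}
Let $t$ be the exponent of $\WP$. All exponents in (I)--(III) are at least $\nu>a$, so \eqref{eq:sizes} suffices if $t\ge a+b$. Suppose that $t<a+b$. If $\nu<b$, the bounds fail for $\Phi_1$. If $\nu\ge b$, then $E(a)$ and $E(b)$ both exceed $a+b$. We are then in version (II), and \eqref{eq:sizes2} suffices.
\end{proof}

For example, (III) is false for $n=m=2$, $\alpha=6$, and $\beta=1$. In that case $\nu=1<2=b$ and $E(a)=5/3<7/3=a+b$.

\begin{remark}
The depth of our solution network depends on $\alpha$, as does the depth supplied by \cite{PV} in the original proof. The printed statement (III) lists $\beta$ as the only smoothness on which the depths depend. This too can be arranged whenever (III) is true, that is, when $E(a)\ge a+b$. In that case $2\nu>\nu(1+a)\ge b$, which gives $\alpha/n<2+2\beta$. So it is enough to reduce the depth in Lemma~\ref{lem:smooth} to $c\lceil s/d\rceil$.

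To do so, write each monomial as a linear combination of powers of linear forms. Lemma~\ref{lem:smooth} in dimension one, with smoothness $s/d$, approximates these powers within $C\ep$ with depth $c\lceil s/d\rceil$ and size $C\ep^{-d/s}$. With the resulting $p_\gamma$, a single step \eqref{eq:taylor} gives accuracy $C\ep$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the approximation theorem for PSNNs from a Taylor induction and an orthogonal projection. Because the two approximation spaces are fixed before the target is considered, there are no eigenfunctions whose regularity must be tracked, and the error is never divided among $N$ components. The target enters the switching networks only through the matrix $B$.

Like the original theorem, ours counts nonzero weights and does not bound their magnitudes. Such bounds, which \cite{PV} provides for a single network, would require control of $B$ and of $\lambda$. It would also be of interest to find the best sizes for the Gaussian targets of \eqref{eq:ode}, whose analyticity in $y$ we have not used.

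\appendix

\section{Construction of the counterexamples}

We prove Proposition~\ref{prop:counter} by the sign-counting method of Warren \cite{Warren}, applied layer by layer as in \cite{BMM}. We use Warren's bound in the following form \cite{GJ}: $q$ real polynomials of degree at most $\delta\ge1$ in $w$ variables realize at most $(22\delta q)^w$ sign vectors in $\{-1,0,1\}^q$.

For all large $k$, choose closed cubes $Y_k\subset D$ and $X_k\subset\Om$ of side $k^{-2}$, with the $Y_k$ pairwise disjoint and the $X_k$ pairwise disjoint. Cut $Y_k$ into $I=\lceil2^{k/\alpha}\rceil^n$ equal cubes with lower corners $y_i$. Cut $X_k$ into $J=\lceil2^{k/\beta}\rceil^m$ equal cubes with lower corners $x_j$. Call a parameter network \emph{$k$-small} if it has at most $k$ layers, at most $W=\lfloor IJ/k^3\rfloor$ nonzero weights, and at most $N_k=\lfloor J/k^3\rfloor$ outputs.

\medskip
\emph{Step 1. Counting signs.} Consider all matrices
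\begin{equation}
\label{eq:signs}
\big(\sgn(z_i\cdot P(x_j+x))\big)_{i\le I,\ j\le J},
\end{equation}
where $P$ is $k$-small and the vectors $z_1,\dots,z_I$ and $x$ are arbitrary. By deleting or adding neurons whose incoming weights and bias vanish, we may assume that the hidden layers have width $W$ and that there are $N_k$ outputs. For large $k$ there are at most $k(2kW^2)^W$ choices of the depth and of $W$ positions containing the nonzero weights. Each choice leaves at most $W+IN_k+m\le3W$ real unknowns.

Fix the signs of the arguments of all ReLUs in the earlier layers at the $J$ inputs $x_j+x$. The $WJ$ arguments in the next layer are then polynomials of degree at most $k+2$ in the unknowns. At the last layer the same is true of the $IJ$ inner products. We apply Warren's bound once per layer. Since $\log(IJ)=O(k)$, the number of matrices \eqref{eq:signs} is at most
\[
k(2kW^2)^W\big(22(k+2)IJ^2\big)^{3kW}=e^{O(IJ/k)} .
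\]
By Hoeffding's inequality, a uniformly random matrix in $\{\pm1\}^{I\times J}$ agrees with a given matrix in more than $3IJ/4$ entries with probability at most $e^{-IJ/8}$. So for large $k$ there is $\xi^k\in\{\pm1\}^{I\times J}$ that differs from every matrix \eqref{eq:signs} in at least $IJ/4$ entries.

\medskip
\emph{Step 2. The target.} Fix $\psi\in C_c^\infty((0,1)^{n+m})$ with $0\le\psi\le1$ and with $\psi=1$ on a set of measure at least $7/8$. Let $\psi^k_{ij}$ be its rescaled copy on the cell $(i,j)$ of $Y_k\times X_k$. Given heights $h_k\in(0,1]$, put
\[
F=\sum_kh_k\sum_{i,j}\xi^k_{ij}\psi^k_{ij},\qquad \Phi=\sigma\circ F .
\]
Each slice meets at most one block $Y_k\times X_k$, so all slices are smooth.

Take a PSNN whose parameter network is $k$-small. For each offset $(y,x)$ within a cell, apply Step 1 with $z_i=\Phi_{\rm SNN}(y_i+y)$, and then integrate over the offsets. We find that $\xi^k_{ij}\,\Phi_{\rm SNN}\cdot\Phi_{\rm PNN}\le0$ on at least a quarter of $Y_k\times X_k$, where $(i,j)$ is the cell containing the point. On at least an eighth of the block we have in addition $\psi^k_{ij}=1$. At such points
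\[
|\Phi-\Phi_{\rm PSNN}|\ge|\sigma(\pm h_k)-\sigma(0)|\ge\sigma'(1)h_k .
\]
Consequently,
\begin{equation}
\label{eq:lower}
\|\Phi-\Phi_{\rm PSNN}\|_{L^2(D\times\Om)}\ge\ep_k:=\tfrac13\sigma'(1)\,h_k\,k^{-(n+m)} .
\end{equation}

\medskip
\emph{Step 3. The heights.} For $\Phi_1$, take $h_k=2^{-k}k^{-2(\alpha+\beta)}$. The slices of $F$ through the $k$th block have $C^\alpha$ norm $O(h_kk^{2\alpha}2^k)$ in $y$ and $C^\beta$ norm $O(h_kk^{2\beta}2^k)$ in $x$. Thus (A3) holds with constant $\Lambda_1,\Lambda_2$. We have $\ep_k^{-1}=2^kk^{O(1)}$, while $IJ\ge2^{k(a+b)}$ and $J\ge2^{kb}$. If a pair with $t<a+b$ and $r<b$ were attained, the parameter network for accuracy $\ep_k$ would be $k$-small for large $k$. This contradicts \eqref{eq:lower}.

For $\Phi_2$, take $h_k=1$. Then $\ep_k\to0$ and $\ep_k^{-1}=k^{O(1)}$, so every pair $(t,r)$ leads to the same contradiction. \qed

\end{document}
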